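# Sketching for Distributed Learning: Second-Order Geometry Is Necessary, and Sketching Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent analyses explain the dimension-independent communication cost of sketching by the small nuclear norm of the loss Hessian. They give a sufficient condition for one family of algorithms. We prove a converse that holds for every Lipschitz loss, convex or not, and for every protocol. Suppose that some interactive randomized protocol with $B$ bits lets a client estimate its loss at a model held by another party, however that loss is oriented in parameter space. Then the loss is uniformly close to a function whose Hessian has nuclear norm $O(B^3)$ everywhere. In the other direction, nuclear norm $\kappa$ allows a Gaussian sketch of size $O(\kappa)$. The hidden constants depend polynomially on the accuracy and not at all on the dimension. It follows that a single Gaussian sketch, reused in all rounds, can simulate uncompressed gradient descent with dimension-independent communication whenever any such protocol can. This characterizes the coordinate-free classes of losses for which dimension-independent simulation is possible.

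## 1 Introduction

In distributed learning, clients repeatedly exchange vectors as long as the model. Linear sketching shortens these vectors and still lets the server average them. If the losses are only assumed smooth, the guarantees for sketching pay for the shorter messages with proportionally more rounds [2].

Shrivastava, Isik, Li, Koyejo and Banerjee [1] proposed that second-order geometry explains why practice is better. In their analysis, the sum of the absolute eigenvalues of the Hessian, its nuclear norm, takes the place of the ambient dimension. Conditions of the same kind support dimension-independent guarantees for adaptive methods [4], common random projections [5] and zeroth-order methods [6].

These results leave two questions open. Could a different geometric property of the loss also remove the dimension dependence? Could a nonlinear or interactive protocol remove it for losses on which sketching fails?

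We show that the answer to both is no, up to approximation and polynomial factors. The statement holds for each loss separately. Let $\mathrm{Comm}(f)$ be the number of bits a client needs to estimate its loss $f$ at a model held elsewhere, when only that client knows how $f$ is oriented in parameter space. Let $\kappa(f)$ be the smallest uniform bound on the Hessian nuclear norm of a function close to $f$. Suppressing the accuracy parameters, we prove

$$\kappa(f)^{1/3}\ \lesssim\ 1+\mathrm{Comm}(f)\ \lesssim\ (2+\kappa(f))\log(2+\kappa(f)).$$

Table 1 places this among earlier results. Our contributions are:

1. We prove that a small Hessian nuclear norm, up to approximation, is necessary as well as sufficient for low communication (Theorem 1).
2. We give a geometric criterion that yields lower bounds against all interactive protocols (Theorem 2).
3. We show that one fixed Gaussian sketch, with a new desketching step, simulates gradient descent on any smooth losses that have cheap protocols (Theorem 3).
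4. We characterize the coordinate-free loss classes on which gradient descent can be tracked with dimension-independent communication (Theorem 4).

| Analysis | Hypothesis | Conclusion |
|---|---|---|
| Song et al. [2] | smoothness | cost of sketching is linear in the dimension |
| Rothchild et al. [3] | heavy hitters | sketching with Top-$r$ is cheap |
| [1, 4, 5, 6] | small Hessian trace or nuclear norm | random projections are cheap |
| Theorem 1 | **any** protocol is cheap | small Hessian nuclear norm, up to approximation |
| Theorem 3 | **any** protocol is cheap; smoothness | one small sketch simulates gradient descent |

Table 1: Earlier analyses derive low communication from geometry. We also derive geometry from low communication.

## 2 Related Work

**Communication-Efficient Distributed Learning.** The analyses in [1, 4] bound the Hessian spectrum pointwise. Other analyses bound the Hessian by a matrix of small trace, globally or near each iterate [5, 6, 7]. Lower bounds on the bit complexity of distributed optimization [8, 9, 10] construct hard instances within a class. They do not describe which losses are easy.

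**Sketching.** Linear sketches are known to be universal for turnstile streams [11], and a norm has small sketches exactly when it embeds well into $\ell_{1-\epsilon}$ [12]. Theorem 1 is a structural equivalence in the same spirit. The closest lower bound is that of Klartag and Regev [14]. They proved that Raz's vector-in-subspace problem [13] needs $\Omega(p^{1/3})$ bits, which corresponds to the single loss $\|x\|^2/2$. We obtain the same exponent for every Lipschitz loss, with $\kappa(f)$ in place of $p$.

**Techniques.** Like [14], we compare the probability of a rectangle under a planted and an independent distribution. We do so with a Gaussian Brascamp–Lieb inequality [17]. Our reweighting lemma is a relative of the measure decompositions of Eldan [15]. Describing a nonlinear function by few linear functionals is also central to nonlinear large deviations [16]. Writing the model as a sum of client contributions is familiar from distributed dual methods [21].

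**Notation.** $\mathbb B^p$ is the closed Euclidean unit ball. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. For a finite symmetric set $V\subset\mathbb B^p$, let $\|x\|_V=\max_{v\in V}\langle v,x\rangle$. The symbol $\lesssim$ hides absolute constants, and $c_0$ is a sufficiently large absolute constant. A random vector $w$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle\lambda,w\rangle}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$. Such a vector has mean zero.

## 3 Sketching for Distributed Learning

There are $C$ clients with losses $\mathcal L_c$, and the objective is $\mathcal L=\frac1C\sum_c\mathcal L_c$. We shift and rescale so that training starts at $\theta_0=0$ and takes place in $\mathbb B^p$. Uncompressed gradient descent (GD) is

$$\theta^{\rm GD}_{t+1}=\theta^{\rm GD}_t-\eta\nabla\mathcal L(\theta^{\rm GD}_t).$$

### 3.1 Sketching with Local Desketching

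Algorithm 1 sends the same kind of messages as the single-local-step algorithm of [1]. Clients upload sketched gradients, and the server broadcasts their average. The difference is in desketching. Each client has two finite sets that depend only on its own loss: a *probe set* $V_c\subset\mathbb B^p$ and a *codebook* $Y_c\subset\mathbb B^p$. Appendices D and E construct them.

> **Algorithm 1: Sketched GD with local desketching.**
>
> **Inputs:** step size $\eta$, number of rounds $T$, and one shared matrix $R\in\mathbb R^{b\times p}$ with independent $\mathcal N(0,1/b)$ entries.
>
> Set $s_0=0\in\mathbb R^b$ and $\theta_{c,0}=0\in\mathbb R^p$. For $t=0,\dots,T$:
>
> 1. Client $c$ picks $y_{c,t}\in\arg\min_{y\in Y_c}\|y-R^\top s_t\|_{V_c}$. If $t=T$, stop.
> 2. Client $c$ computes $g_{c,t}=\nabla\mathcal L_c(y_{c,t})$, sets $\theta_{c,t+1}=\theta_{c,t}-\eta g_{c,t}$, and uploads $Rg_{c,t}$.
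> 3. The server broadcasts $\frac1C\sum_cRg_{c,t}$. Everyone subtracts $\eta$ times this vector from $s_t$ to get $s_{t+1}$.

The model at round $t$ is the average of the clients' shares, $\theta_t=\frac1C\sum_c\theta_{c,t}$, and $s_t=R\theta_t$. The shares are not transmitted during training. Some implicit representation is unavoidable, because naming an arbitrary point of $\mathbb B^p$ to small constant accuracy takes $\Omega(p)$ bits.

### 3.2 Limitations of the Existing Conditions

The condition of [1] concerns the Hessian of the loss itself, at the iterates. In that form it is not necessary. Adding a uniformly tiny function can make the nuclear norm huge without making the loss harder to estimate. It is not sufficient for estimating the loss either. Example 2 gives a loss that is hard for every protocol, although its Hessian has rank at most one throughout the ball.

Reusing $R$ raises a separate difficulty. The iterates then depend on $R$, so concentration bounds for fixed vectors cannot be applied to their gradients. In Algorithm 1, every gradient belongs to a finite set that is fixed before $R$ is drawn.

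### 3.3 Approximate Second-Order Geometry

We change the condition in two ways. The loss may be replaced by an approximation, and the approximation must satisfy the Hessian bound on all of $\mathbb R^p$.

**Definition 1.** For $f:\mathbb B^p\to\mathbb R$, let

$$\kappa_\varepsilon(f)=\inf\Big\{\sup_{x\in\mathbb R^p}\|\nabla^2F(x)\|_*\ :\ F\in C^2(\mathbb R^p),\ \sup_{\mathbb B^p}|F-f|\le\varepsilon\Big\}.$$

## 4 Second-Order Geometry Characterizes Communication

### 4.1 Assumptions

We begin with a basic task: a client wants to know its loss at the current model.

**Definition 2.** Let $f:\mathbb B^p\to\mathbb R$ and $P\ge p$. One party holds a model $\theta\in\mathbb B^P$. The client holds $U\in\mathbb R^{P\times p}$ with $U^\top U=I$, and its loss is $f(U^\top\theta)$. For every input, the client must output this loss within $\varepsilon$ with probability at least $2/3$. The least worst-case number of bits exchanged by such a protocol is $\mathrm{Comm}_\varepsilon(f;P)$.

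The protocol may be designed for $f$. It may use any number of rounds, unlimited shared randomness and arbitrary measurable computation.

**Remark 4.1.** Smoothness, convexity, the Polyak–Łojasiewicz (PL) condition and bounds on the Hessian trace or nuclear norm are all preserved when $f$ is replaced by $f(U^\top\cdot)$. A guarantee that rests only on such hypotheses therefore holds for every $U$.

**Assumption 4.1.** $0<\varepsilon\le1/30$ and $P\ge c_0p/\varepsilon^2$.

The next assumption is needed only for the results on training.

**Assumption 4.2.** On $\mathbb B^p$, each $\mathcal L_c$ is differentiable, $\|\nabla\mathcal L_c\|\le1$, and $\nabla\mathcal L_c$ is $1$-Lipschitz.

We assume neither convexity nor any similarity between clients.

### 4.2 A Single Evaluation

**Theorem 1.** *Let $f:\mathbb B^p\to\mathbb R$ be $1$-Lipschitz, and let Assumption 4.1 hold.*

*(i) If $\mathrm{Comm}_\varepsilon(f;P)\le B$, then*
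$$\kappa_{24\varepsilon}(f)\lesssim (B+1)^3\,\varepsilon^{-13}.$$

*(ii) Let $b=\lceil c_0(\kappa_\varepsilon(f)/\varepsilon+1/\varepsilon^2)\rceil$. Then $\mathrm{Comm}_{3\varepsilon}(f;P)\lesssim b\log b$. The protocol sends one Gaussian sketch with $b$ rows, and the client evaluates an approximation of $f$ after desketching with $R^\top$.*

The main step toward (i) says that a loss with a cheap protocol cannot change substantially along too many nearly orthogonal directions.

**Theorem 2.** *In the setting of Theorem 1(i), let $(x_i,x_i')$, $i\le M$, be pairs of points in $\mathbb B^p$, and put $d_i=x_i-x_i'$. Suppose that*
$$f(x_i)-f(x_i')>21\varepsilon\ \text{ for all } i,\qquad |\langle d_i,d_k\rangle|\le\varepsilon^2\ \text{ for all } i\ne k.\tag{1}$$
*Then $\log M\lesssim(B+1)^3/\varepsilon^2$.*

The pairs may lie anywhere in the ball. The proof reweights them to obtain two sub-Gaussian distributions with almost the same center, one on high values of $f$ and one on low values. A short protocol cannot distinguish either distribution from that center plus independent noise, so it cannot estimate $f$ (Appendix C).

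A longest list satisfying (1) then gives a probe set $V$ whose inner products with $x$ nearly determine $f(x)$. Two layers of log-sum-exp turn this description into a function with small Hessian nuclear norm (Appendix D).

### 4.3 Multiple Rounds

For a smooth loss, the probes also nearly determine the gradient. This lets us pass from evaluation to training.

**Theorem 3.** *Let Assumptions 4.1 and 4.2 hold, and suppose $\mathrm{Comm}_\varepsilon(\mathcal L_c;P)\le B$ for every $c$. Let $\delta\in(0,1)$, put $\Lambda=\max\{1,\eta T\}$, and let*
$$b\ge c_0\,\frac{\Lambda^2}{\varepsilon^4}\left(\frac{(B+1)^3}{\varepsilon^6}+\log\frac C\delta\right).$$
*There are probe sets and codebooks for which Algorithm 1 has the following property with probability at least $1-\delta$. For every $c$ and every $t\le T$ with $\theta_t\in\mathbb B^p$,*
$$|\mathcal L_c(y_{c,t})-\mathcal L_c(\theta_t)|\le21\varepsilon,\qquad\|\nabla\mathcal L_c(y_{c,t})-\nabla\mathcal L_c(\theta_t)\|\le23\sqrt\varepsilon .$$
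*It suffices to send each scalar with $O(\log(b\Lambda/\varepsilon))$ bits.*

**Remark 4.2.** Thus $\theta_t$ follows GD on the original losses with gradient error at most $23\sqrt\varepsilon$. If $\eta\le1$ and the iterates stay in the ball, smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2+265\eta\varepsilon.$$
Under the PL condition with constant $\mu\le1$, the final optimality gap is at most $e^{-\eta\mu T}$ times the initial gap, plus $265\varepsilon/\mu$.

### 4.4 Communication Efficiency

Let $\mathcal F$ be a class of losses, in all dimensions, that satisfy Assumption 4.2. Call $\mathcal F$ *coordinate-free* if it contains all linear losses of norm at most one and is closed under $f\mapsto f(U^\top\cdot)$.

A protocol *tracks GD* with parameters $(C,T,\eta,\varepsilon)$ if, with probability at least $2/3$, each client outputs $\mathcal L_c(\theta_T^{\rm GD})$ within $\varepsilon$. This is required whenever the losses belong to $\mathcal F$ and the GD iterates stay in $(1-\varepsilon)\mathbb B^p$.

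**Theorem 4.** *For a coordinate-free class $\mathcal F$, the following are equivalent.*

*(a) For all $(C,T,\eta,\varepsilon)$, some protocol tracks GD with a number of bits independent of $p$.*

*(b) For all $(C,T,\eta,\varepsilon)$, Algorithm 1 tracks GD with a number of bits independent of $p$, and its model satisfies $\|\theta_T-\theta_T^{\rm GD}\|\le\varepsilon$ on the same event.*

*(c) For every $\varepsilon>0$, $\kappa_\varepsilon(f)$ is bounded over $f\in\mathcal F$ independently of $p$.*

*The equivalence also holds when all three bounds are polylogarithmic in $p$, or when all three are $p^{o(1)}$.*

**Remark 4.3.** The necessity is not specific to GD. Suppose one client holds $\varepsilon f(U^\top\cdot)$ and another holds $-\langle\theta,\cdot\rangle$, with $\|\theta\|=1$. On the ball, $-\langle\theta,z\rangle\ge-1+\|z-\theta\|^2/2$. Hence the minimum of the sum over the ball is within $\varepsilon^2/2$ of $-1+\varepsilon f(U^\top\theta)$. Our lower bound uses only unit vectors $\theta$. So Theorem 1(i) also applies to every $B$-bit protocol that estimates this optimal value within $\varepsilon^2/2$.

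## 5 Examples

In the lower bounds below, $\varepsilon$ is a small absolute constant.

**Example 1: wide networks near initialization.** Suppose the predictor has gradient norm at most $\varrho$ and Hessian norm at most $c_H/\sqrt m$ on the ball, as in [1, Lemma C.1] for width $m$. Suppose the scalar loss satisfies $|\ell'|\le c_l$ and $|\ell''|\le c_s$. Linearizing the predictor changes $\mathcal L_c$ by at most $c_lc_H/(2\sqrt m)$. The linearized loss has Hessian nuclear norm at most $c_s\varrho^2$ everywhere. Therefore $\kappa_\varepsilon(\mathcal L_c)\le c_s\varrho^2$ for $\varepsilon\ge c_lc_H/(2\sqrt m)$. No assumption on the eigenvalue sum of the predictor Hessian is needed.

**Example 2: a Hessian bound on the ball is not enough.** We adapt a construction of Feldman [20]. Choose $e^{\Omega(p)}$ unit vectors $w_i$ with $|\langle w_i,w_k\rangle|\le\varepsilon^2$, and let
$$f(x)=\tfrac12\sum_i\big(\langle w_i,x\rangle-\tfrac34\big)_+^3.$$
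Since $\|w_i+w_k\|<3/2$, at most one term is nonzero at each point of the ball. There the Hessian has rank at most one and norm below one. The pairs $(w_i,0)$ satisfy (1), so $\mathrm{Comm}_\varepsilon(f;P)=\Omega(p^{1/3})$. Measurements of the Hessian spectrum in the training region cannot, by themselves, certify dimension-independent communication.

**Example 3: feature learning.** In the mean-field scaling, a network with one hidden layer has the following output on a fixed input:
$$f(a,z)=\frac1{3m}\sum_{i=1}^m(v_i+\sqrt m\,a_i)\tanh(w_i+\sqrt m\,z_i),\qquad(a,z)\in\mathbb B^{2m}.$$
If the initial values satisfy $\|v\|^2,\|w\|^2\le m$, then $f$ is $1$-Lipschitz. For $s\in\{\pm1\}^m$, take $x=(s,s)/\sqrt{2m}$ and $x'=(-s,s)/\sqrt{2m}$. Then
$$f(x)-f(x')=\frac{\sqrt2}{3m}\sum_is_i\tanh(w_i+s_i/\sqrt2).$$
For uniform $s$, the mean is at least a positive constant, because $\tanh$ is increasing and at least $3m/4$ indices have $|w_i|\le2$. By Hoeffding's inequality and a union bound, $e^{\Omega(m)}$ independent choices of $s$ satisfy (1). Hence $\mathrm{Comm}_\varepsilon(f;P)=\Omega(m^{1/3})$. No orientation-independent hypothesis can give width-independent evaluation in this regime.

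**Example 4: concentrated gradients.** If $\|\nabla f\|_1\le A$ on the ball, with $A\ge1$, Lemma D.2 with $V=\{\pm e_i\}$ gives $\kappa_{3\varepsilon}(f)\lesssim A^4\varepsilon^{-3}\log(2p)$. This heavy-hitter-type condition is therefore a special case of the approximate Hessian condition.

**Example 5: the exponents.** For $f(x)=\max_ix_i$, log-sum-exp gives $\kappa_\varepsilon(f)\le\varepsilon^{-1}\log p$. Taking $\theta=e_i$ and letting $U$ select coordinates gives the Index problem, which needs $\Omega(\log p)$ bits even with interaction [22]. So the exponent of $\kappa$ in Theorem 1(ii) is optimal.

For $f(x)=\|x\|^2/2$, apply (5) below with $x=0$ and $Z\sim\mathcal N(0,I/(4p))$. Since $Z$ leaves the ball with exponentially small probability, this gives $\kappa_\varepsilon(f)=\Omega(p)$. With two independent sketches, $\langle U^\top R^\top R\theta,U^\top R'^\top R'\theta\rangle$ has mean $\|U^\top\theta\|^2$ and variance $O(1/b+p/b^2)$. Thus $O(\sqrt p)$ scalars suffice, and the best exponent of $B$ in Theorem 1(i) lies between $2$ and $3$.

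## 6 Discussion and Conclusion

The Hessian nuclear norm was introduced as a device for analyzing sketching. Once approximation is allowed, it determines the communication cost of evaluating any Lipschitz loss, up to a polynomial. It also determines when gradient descent can be tracked with dimension-independent communication, and a fixed Gaussian sketch succeeds in all those cases. A protocol that improves on sketching by more than a polynomial must use knowledge of how the losses are oriented, such as the layer structure of a network.

**Limitations.** The results concern communication, not computation: our probe sets and codebooks can be exponentially large. We have not optimized the powers of $1/\varepsilon$. The converse covers protocols that report loss values or optimal values in a ball. It does not cover a protocol that only finds a low-loss point somewhere in an unbounded space. Finally, Assumption 4.1 requires $P$ to exceed $p$. Some excess is necessary, since $\|U^\top\theta\|^2$ is easy to report when $P=p$.

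## A Background

We use the following known facts. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^P$.

**Fact A.1** (Gaussian Brascamp–Lieb inequality [17, Theorem 1]). Let $X_1,\dots,X_j$ be jointly Gaussian, each with law $\gamma$, with joint covariance at most $\lambda I$. Then $\Pr(X_1,\dots,X_j\in A)\le\gamma(A)^{j/\lambda}$ for every measurable $A$.

**Fact A.2** (Dual Sudakov inequality [18, Section 3.3]). Let $V\subset\mathbb B^p$ be symmetric, with $\log|V|\le H$, and let $\alpha>0$. There is a set $Y\subset\mathbb B^p$ with $\log|Y|\lesssim H/\alpha^2$ such that every $x\in\mathbb B^p$ has $\|x-y\|_V\le\alpha$ for some $y\in Y$.

**Fact A.3** (Johnson–Lindenstrauss lemma; see [19]). Fix $N\ge2$ vectors in $\mathbb B^p$ and $\zeta\in(0,1)$. A Gaussian sketch with at least a sufficiently large constant times $\zeta^{-2}\log(N/\delta)$ rows preserves all their inner products and squared norms within $\zeta$, with probability at least $1-\delta$.

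**Fact A.4** (See [19]). If $\Gamma\in\mathbb R^{P\times p}$ has independent standard Gaussian entries and $P\ge p$, then $\|(\Gamma^\top\Gamma/P)^{1/2}-I\|\lesssim\sqrt{p/P}$ with probability at least $0.999$.

We also use the Gaussian Poincaré inequality: $\operatorname{Var}h(Z)\le\|\Sigma\|\,\mathbb E\|\nabla h(Z)\|^2$ for $Z\sim\mathcal N(0,\Sigma)$.

## B Sub-Gaussian Reweighting

**Lemma B.1.** *Let $z_1,\dots,z_M$ be vectors with $\|z_i\|^2\le2$, and let $\sigma>0$. There is a probability vector $\pi$ with $\max_i\pi_i\le e^{1/\sigma^2}/M$ such that $z_I-\mathbb Ez_I$ is $\sigma$-sub-Gaussian when $I\sim\pi$.*

*Proof.* Let $a$ maximize $\Psi(a)=\sum_ie^{-\|z_i-a\|^2/(2\sigma^2)}$. Let $\pi_i$ be the $i$th term divided by $\Psi(a)$. Each term is at most one, and $\Psi(a)\ge\Psi(0)\ge Me^{-1/\sigma^2}$. This bounds $\pi_i$. For every $\lambda$,
$$\mathbb E\,e^{\langle\lambda,z_I-a\rangle-\sigma^2\|\lambda\|^2/2}=\frac{\Psi(a+\sigma^2\lambda)}{\Psi(a)}\le1 .$$
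So $z_I-a$ is $\sigma$-sub-Gaussian, and in particular $a=\mathbb Ez_I$. ∎

**Lemma B.2.** *Let $w_1,\dots,w_j$ be independent $\sigma$-sub-Gaussian vectors of norm at most one, with $\sigma\sqrt j\le1/6$. Let $G$ be their Gram matrix with the diagonal set to zero. For $0\le t\le\sqrt j/(2\sigma)$,*
$$\mathbb Ee^{t\|G\|}\le e^{38t\sigma\sqrt j}.$$

*Proof.* We first show that, for $\|a\|\le1$ and $0<\lambda\le1/(4\sigma^2)$,
$$\mathbb E\exp\Big(\lambda\Big\|\sum_ia_iw_i\Big\|^2\Big)\le e^{2\lambda}.\tag{2}$$
Let $Z_k=\sum_{i\le k}a_iw_i$. Define $\lambda_j=\lambda$ and $\lambda_{k-1}=\lambda_k(1+2\lambda_k\sigma^2a_k^2)$. Since
$$\|Z_k\|^2\le\|Z_{k-1}\|^2+2a_k\langle Z_{k-1},w_k\rangle+a_k^2,$$
conditioning on $Z_{k-1}$ gives
$$\mathbb Ee^{\lambda_k\|Z_k\|^2}\le e^{\lambda_ka_k^2}\,\mathbb Ee^{\lambda_{k-1}\|Z_{k-1}\|^2}.$$
Also $1/\lambda_{k-1}\ge1/\lambda_k-2\sigma^2a_k^2$, so $1/\lambda_k\ge1/\lambda-2\sigma^2\ge1/(2\lambda)$ for all $k$. Iterating proves (2).

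Now let $a$ be a unit vector, let $S$ be a uniformly random subset of $\{1,\dots,j\}$, and write $Z_S=\sum_{i\in S}a_iw_i$. Then $a^\top Ga=4\,\mathbb E_S\langle Z_S,Z_{S^c}\rangle$. Given $S$, the vector $Z_{S^c}$ is $\sigma$-sub-Gaussian and independent of $Z_S$. Jensen's inequality and (2) with $\lambda=8j$ give
$$\mathbb E\exp\big(\pm\tfrac{\sqrt j}\sigma\,a^\top Ga\big)\le\mathbb Ee^{8j\|Z_S\|^2}\le e^{16j}.$$
The unit sphere has a $1/4$-net of size at most $9^j$, and $\|G\|\le2\max|a^\top Ga|$ over this net. Therefore
$$\mathbb E\exp\big(\tfrac{\sqrt j}{2\sigma}\|G\|\big)\le2\cdot9^je^{16j}\le e^{19j}.$$
Jensen's inequality gives the claim for smaller $t$. ∎

## C Proof of Theorem 2

We may take $B$ to be an integer. Set
$$L=B+4,\qquad j=50L,\qquad\sigma=\frac{\varepsilon}{2000L\sqrt j}.$$
We assume $M\ge12\varepsilon^{-3}e^{1/\sigma^2}$ and derive a contradiction. This suffices because $1/\sigma^2\lesssim L^3/\varepsilon^2$.

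### C.1 Two distributions with a common center

For each pair there is $\tau\in\varepsilon\mathbb Z$ with
$$f(x_i')+10\varepsilon\le\tau\le f(x_i)-10\varepsilon .$$
The range of $f$ has length at most $2$, so at most $3/\varepsilon$ values of $\tau$ occur. Keep only the pairs with the most frequent value. At least $4\varepsilon^{-2}e^{1/\sigma^2}$ pairs remain.

Apply Lemma B.1 to the remaining vectors $(x_i,x_i')\in\mathbb R^{2p}$. We obtain weights $\pi_i\le\varepsilon^2/4$ and a random pair $(x,x')$ with mean $(\bar x,\bar x')$. Both $x-\bar x$ and $x'-\bar x'$ are $\sigma$-sub-Gaussian. By (1),
$$\|\bar x-\bar x'\|^2=\sum_{i,k}\pi_i\pi_k\langle d_i,d_k\rangle\le\varepsilon^2+4\max_i\pi_i\le2\varepsilon^2 .$$

We consider two experiments:

- In the *high* experiment, let $z=x$ and $w=x-\bar x$.
- In the *low* experiment, let $z=x'$ and $w=x'-\bar x'$.

Let $\Pi$ be the orthogonal projection onto $\bar x^\perp$, and put $u=\Pi w$. In both experiments $u$ is $\sigma$-sub-Gaussian and $\|u\|\le2$.

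Call the draw *good* if $\|w-u\|\le\varepsilon$. Since $I-\Pi$ has rank at most one, Chebyshev's inequality shows that the draw is good with probability at least $1-\sigma^2/\varepsilon^2\ge0.99$. A good draw satisfies $\|\bar x+u-z\|\le3\varepsilon$. As $u\perp\bar x$ and $\|z\|\le1$, it also satisfies
$$\|u\|^2\le\rho^2:=(1+3\varepsilon)^2-\|\bar x\|^2 .$$
Note that $6\varepsilon\le\rho^2\le4$.

### C.2 Inputs for the protocol

Let $\Gamma\in\mathbb R^{P\times p}$ and $\xi\in\mathbb R^P$ have independent standard Gaussian entries, independent of the draw. For a good draw, define
$$X=\frac{\Gamma u+\sqrt{\rho^2-\|u\|^2}\;\xi}{\rho}.$$
Given the draw, $X$ has law $\gamma$. The inputs to the protocol are
$$\theta=\frac{\tilde\theta}{\|\tilde\theta\|},\quad\text{where }\ \tilde\theta=\frac{\Gamma\bar x+\rho X}{\sqrt P},\qquad\text{and}\qquad U=\Gamma(\Gamma^\top\Gamma)^{-1/2}.\tag{3}$$
Given the draw, $\tilde\theta\sim\mathcal N(0,(1+3\varepsilon)^2I/P)$, and
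$$U^\top\tilde\theta=(\Gamma^\top\Gamma/P)^{1/2}(\bar x+u)+\sqrt{\rho^2-\|u\|^2}\;U^\top\xi/\sqrt P .$$
Here $U^\top\xi$ is standard Gaussian in $\mathbb R^p$. By Fact A.4 and Assumption 4.1, with probability at least $0.99$,
$$\|U^\top\tilde\theta-(\bar x+u)\|\le\varepsilon\qquad\text{and}\qquad\big|\|\tilde\theta\|-(1+3\varepsilon)\big|\le\varepsilon .$$
In that case $\|\theta-\tilde\theta\|\le4\varepsilon$ and $\|U^\top\theta-z\|\le8\varepsilon$. A correct output is then within $9\varepsilon$ of $f(z)$. Since $0.99^2\cdot\frac23>0.65$,
$$\Pr_{\rm high}(\text{good},\ \text{output}>\tau)\ge0.65,\qquad\Pr_{\rm low}(\text{good},\ \text{output}<\tau)\ge0.65 .\tag{4}$$

In a third, *null* experiment, let $X\sim\gamma$ be independent of $\Gamma$, and define the inputs by (3). We compare both earlier experiments with this one.

### C.3 Bounding a rectangle

In each experiment, $\Gamma\bar x$ is independent of the draw, $X$ and $\Gamma\Pi$ jointly. Condition on $\Gamma\bar x$ and on all the coins of the protocol. Then $\theta$ is a function of $X$, and $U$ is a function of $\Gamma\Pi$. Each transcript corresponds to a product set of inputs, and the output is determined by the transcript and $U$. Hence any event $E$ concerning the output is a disjoint union of at most $2^B$ rectangles $\{X\in A,\ \Gamma\Pi\in D\}$.

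Fix one rectangle, and set
$$\alpha=\max\{\gamma(A),e^{-L}\},\qquad\beta=\max\{\Pr(\Gamma\Pi\in D),e^{-L}\}.$$
In the high or low experiment, let $h=\Pr(\text{good},\ X\in A\mid\Gamma\Pi)$.

To compute $\mathbb Eh^j$, take $j$ independent copies of the draw and of $\xi$, all with the same $\Gamma$. Then $\mathbb Eh^j$ is the probability that all draws are good and $X_1,\dots,X_j\in A$. Let $G$ be the Gram matrix of $u_1/2,\dots,u_j/2$ with its diagonal set to zero. Given good draws, the $X_i$ are jointly Gaussian with covariance
$$(I+4G/\rho^2)\otimes I_P\preceq\lambda I,\qquad\lambda=1+\|G\|/\varepsilon .$$
We have $1/\lambda\ge1-\|G\|/\varepsilon$ and $e^{-L}\le\alpha\le1$. Fact A.1 therefore bounds the conditional probability by
$$\alpha^{j/\lambda}\le\alpha^je^{jL\|G\|/\varepsilon}.$$
Now drop the requirement that the draws be good, and apply Lemma B.2 with $t=jL/\varepsilon$. Its conditions hold by the choice of $\sigma$. We get
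$$\mathbb Eh^j\le\alpha^j\exp\big(38jL\sigma\sqrt j/\varepsilon\big)=\alpha^je^{0.019j}.$$
By Hölder's inequality and $\beta^{-1/j}\le e^{L/j}=e^{0.02}$,
$$\Pr(\text{good},\ X\in A,\ \Gamma\Pi\in D)\le(\mathbb Eh^j)^{1/j}\beta^{1-1/j}\le1.04\,\alpha\beta .$$
Finally, $\alpha\beta\le\gamma(A)\Pr(\Gamma\Pi\in D)+e^{-L}$, and the first term on the right is the null probability of the rectangle.

### C.4 Combining the bounds

Sum over the rectangles, use $2^Be^{-L}\le0.02$, and remove the conditioning. In both the high and the low experiment,
$$\Pr(\text{good},\ E)\le1.04\,\big(\Pr\nolimits_{\rm null}(E)+0.02\big).$$
By (4), the disjoint events $\{\text{output}>\tau\}$ and $\{\text{output}<\tau\}$ each have null probability at least $0.6$. This is a contradiction. ∎

## D Proof of Theorem 1

### D.1 From a protocol to a Hessian bound

**Lemma D.1.** *In the setting of Theorem 1(i), there is a finite symmetric $V\subset\mathbb B^p$ with $\log|V|\lesssim(B+1)^3/\varepsilon^2$ such that, for all $x,x'\in\mathbb B^p$,*
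$$\|x-x'\|_V\le\varepsilon^2/2\quad\Longrightarrow\quad|f(x)-f(x')|\le21\varepsilon .$$

*Proof.* By Theorem 2 there is a longest list of pairs satisfying (1). Let $V=\{0\}\cup\{\pm d_i/2\}$. A pair violating the implication could be appended to the list, after swapping its two points if necessary. ∎

**Lemma D.2.** *Let $V\subset\mathbb B^p$ be symmetric, with $\log|V|\le H$. Let $H,K\ge1$ and $0<\varepsilon\le1$. Suppose that $|f(x)-f(y)|\le\varepsilon_0+K\|x-y\|_V$ on $\mathbb B^p$. Then*
$$\kappa_{\varepsilon_0+3\varepsilon}(f)\lesssim HK^4/\varepsilon^3.$$

*Proof.* Take $Y$ from Fact A.2 with $\alpha=\varepsilon/K$, and let
$$F_0(x)=\min_{y\in Y}\big[f(y)+K\|x-y\|_V\big].$$
On $\mathbb B^p$, the hypothesis gives $F_0\ge f-\varepsilon_0$. Choosing the nearest $y$ gives $F_0\le f+\varepsilon_0+2\varepsilon$.

Let $a=H/\varepsilon$. Choose $a'>0$ with $\varepsilon^{-1}\log|Y|\le a'\lesssim HK^2/\varepsilon^3$. Define, on all of $\mathbb R^p$,
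$$N(x)=\frac1a\log\sum_{v\in V}e^{aK\langle v,x\rangle},\qquad F(x)=-\frac1{a'}\log\sum_{y\in Y}e^{-a'[f(y)+N(x-y)]}.$$
Then $0\le N(x)-K\|x\|_V\le\varepsilon$. The outer soft minimum is at most $\varepsilon$ below the true minimum. Hence $|F-F_0|\le\varepsilon$, and $|F-f|\le\varepsilon_0+3\varepsilon$ on the ball.

Under the softmax weights on $V$, we have $\nabla N=K\,\mathbb Ev$ and $\nabla^2N=aK^2\operatorname{Cov}(v)$. Thus $\|\nabla N\|\le K$ and $\|\nabla^2N\|_*\le aK^2$. Under the soft-minimum weights on $Y$,
$$\nabla^2F(x)=\mathbb E_y\nabla^2N(x-y)-a'\operatorname{Cov}_y\big(\nabla N(x-y)\big).$$
The nuclear norm of a covariance matrix is its trace. So $\|\nabla^2F(x)\|_*\le(a+a')K^2\lesssim HK^4/\varepsilon^3$ for every $x$. ∎

*Proof of Theorem 1(i).* Take $V$ from Lemma D.1. Since $f$ varies by at most $2$, the hypothesis of Lemma D.2 holds with $\varepsilon_0=21\varepsilon$ and $K=4/\varepsilon^2$. Therefore
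$$\kappa_{24\varepsilon}(f)\lesssim(B+1)^3\,\varepsilon^{-2}\cdot\varepsilon^{-8}\cdot\varepsilon^{-3}.\qquad∎$$

### D.2 From a Hessian bound to a sketch

**Lemma D.3.** *Let $F\in C^2(\mathbb R^p)$ satisfy $\|\nabla^2F\|_*\le\kappa$ everywhere. Let $Z\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le s^2$. Then, for every $x$,*
$$\mathbb E|F(x+Z)-F(x)|\le s\|\nabla F(x)\|+3\kappa s^2 .$$

*Proof.* Let $D(x)=\mathbb EF(x+Z)-F(x)$. Gaussian integration by parts gives
$$|D(x)|=\Big|\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2F(x+\sqrt tZ)\big)\,dt\Big|\le\frac{\kappa s^2}2 .\tag{5}$$
The gradient of $D$ is $2\kappa$-Lipschitz, so $\|\nabla D\|^2\le4\kappa(D-\inf D)\le4\kappa^2s^2$.

Let $Q(z)=F(x+z)-F(x)-\langle\nabla F(x),z\rangle$. Then $\mathbb E\nabla Q(Z)=\nabla D(x)$. Apply the Poincaré inequality to each coordinate of $\nabla Q$, and bound the Frobenius norm of the Hessian by its nuclear norm. This gives $\mathbb E\|\nabla Q(Z)\|^2\le5\kappa^2s^2$.

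A second application gives $\operatorname{Var}Q(Z)\le5\kappa^2s^4$. Since $\mathbb EQ(Z)=D(x)$, we obtain $\mathbb E|Q(Z)|\le3\kappa s^2$. The linear term contributes at most $s\|\nabla F(x)\|$. ∎

*Proof of Theorem 1(ii).* Choose $F$ as in Definition 1, with nuclear norm bound $\kappa=\kappa_\varepsilon(f)+1$. Put $\vartheta=(1-\varepsilon)\theta$ and $y=U^\top\vartheta$. The ball of radius $\varepsilon$ around $y$ lies in $\mathbb B^p$. Moving a distance $t\le\varepsilon$ along $\nabla F(y)$ therefore gives
$$t\|\nabla F(y)\|-\kappa t^2/2\le t+2\varepsilon .$$
Taking $t=\min\{\varepsilon,\sqrt{\varepsilon/\kappa}\}$ yields $\|\nabla F(y)\|\le3+3\sqrt{\kappa\varepsilon}$.

Let $R\in\mathbb R^{b\times P}$ be a shared Gaussian sketch. The holder of $\theta$ rounds the entries of $R\vartheta$ to multiples of $1/b$, obtaining $\hat s$. The client outputs $F(U^\top R^\top\hat s)$.

The case $\theta=0$ is immediate. Otherwise let $e=\theta/\|\theta\|$ and $r=Re\sim\mathcal N(0,I/b)$. The vector $\hat s$ is a function of $r$, and
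$$R^\top\hat s=\langle r,\hat s\rangle e+Z,\qquad Z\mid r\ \sim\ \mathcal N\big(0,\ \|\hat s\|^2(I-ee^\top)/b\big).$$
We have $\operatorname{Var}\|r\|^2=2/b$ and $\|\hat s-\|\vartheta\|r\|\le1/\sqrt b$. So, with probability at least $0.9$,
$$\|\hat s\|\lesssim1\qquad\text{and}\qquad\big|\langle r,\hat s\rangle-\|\vartheta\|\big|\lesssim1/\sqrt b .$$
On this event $\hat s$ is sent with $O(b\log b)$ bits. Otherwise the sender transmits zero.

On the same event, $y_1=\langle r,\hat s\rangle U^\top e$ is within $O(1/\sqrt b)$ of $y$. Use $\kappa$-smoothness between $y$ and $y_1$, and Lemma D.3 at $y_1$:
$$\mathbb E\big[\,|F(U^\top R^\top\hat s)-F(y)|\ \big|\ r\,\big]\lesssim\frac{1+\sqrt{\kappa\varepsilon}}{\sqrt b}+\frac\kappa b .$$
For $c_0$ large enough, this expectation is at most $\varepsilon/10$. By Markov's inequality, the output is within $\varepsilon$ of $F(y)$ with overall probability at least $0.81$. Finally, $|F(y)-f(U^\top\theta)|\le2\varepsilon$. ∎

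## E Analysis of Training

**Lemma E.1.** *Let $f$ satisfy Assumption 4.2, and let $V$ be as in Lemma D.1. If $x,x'\in\mathbb B^p$ and $\|x-x'\|_V\le\varepsilon^2/2$, then $\|\nabla f(x)-\nabla f(x')\|\le23\sqrt\varepsilon$.*

*Proof.* Let $t=\sqrt{21\varepsilon}<1$. For $\|v\|\le t$, define
$$D(v)=f((1-t)x+v)-f((1-t)x'+v).$$
Both arguments lie in $\mathbb B^p$, and they differ by $(1-t)(x-x')$. Lemma D.1 gives $|D(v)|\le t^2$.

The gradient of $D$ is $2$-Lipschitz. Moving a distance $t$ along $\nabla D(0)$ shows that $t\|\nabla D(0)\|-t^2\le2t^2$, so $\|\nabla D(0)\|\le3t$. Removing the factor $1-t$ changes each gradient by at most $t$. The total is $5t\le23\sqrt\varepsilon$. ∎

### E.1 Proof of Theorem 3

Let $V_c$ be the probe set from Lemma D.1. Let $Y_c$ be the set from Fact A.2 with $\alpha=\varepsilon^2/8$. Then $\log|Y_c|\lesssim(B+1)^3\varepsilon^{-6}$. The set
$$\mathcal S=\bigcup_c\big(V_c\cup\nabla\mathcal L_c(Y_c)\big)\subset\mathbb B^p$$
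does not depend on $R$. By Fact A.3, with probability at least $1-\delta$,
$$|\langle Rv,Rg\rangle-\langle v,g\rangle|\le\frac{\varepsilon^2}{16\Lambda}\qquad\text{for all }v,g\in\mathcal S .$$
Work on this event. In particular, $\|Rv\|\le2$ for all $v\in\mathcal S$.

Whichever codewords the clients select, $\theta_t$ is a linear combination of elements of $\mathcal S$ whose coefficients have absolute sum at most $\eta t\le\Lambda$. By linearity,
$$\|R^\top R\theta_t-\theta_t\|_{V_c}\le\varepsilon^2/16 .$$

Round every uploaded and broadcast vector to Euclidean accuracy $\varepsilon^2/(64\Lambda)$. These vectors have norm at most $3$, so $O(\log(b\Lambda/\varepsilon))$ bits per scalar suffice. The accumulated rounding error satisfies $\|s_t-R\theta_t\|\le\varepsilon^2/32$. Hence
$$\|R^\top s_t-\theta_t\|_{V_c}\le\varepsilon^2/8 .$$

If $\theta_t\in\mathbb B^p$, some codeword is within $\varepsilon^2/8$ of $\theta_t$ in $\|\cdot\|_{V_c}$. The selected codeword is therefore within $\varepsilon^2/4$ of $R^\top s_t$, and
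$$\|y_{c,t}-\theta_t\|_{V_c}\le3\varepsilon^2/8 .$$
Lemmas D.1 and E.1 give the two stated bounds. ∎

### E.2 Proof of Theorem 4

Clearly (b) implies (a).

**(a) implies (c).** Let $f\in\mathcal F$ have dimension $p$, let $\varepsilon\le1/60$, and take $P=\lceil c_0p/\varepsilon^2\rceil$. Given inputs $\theta$ and $U$ as in Definition 2, form three losses in $\mathcal F$:
$$\mathcal L_1=f(U^\top\cdot),\qquad\mathcal L_2=-\langle U\nabla f(0),\cdot\rangle,\qquad\mathcal L_3=-(1-\varepsilon)\langle\theta,\cdot\rangle .$$
With $\eta=3$, one step of GD reaches $(1-\varepsilon)\theta$.

The holder of $U$ simulates the server and clients 1 and 2. The holder of $\theta$ simulates client 3. Client 1 then outputs $f(U^\top\theta)$ within $2\varepsilon$ with probability at least $2/3$. Thus $\mathrm{Comm}_{2\varepsilon}(f;P)$ is at most the cost of tracking GD in dimension $P$. Theorem 1(i) bounds $\kappa_{48\varepsilon}(f)$. Since $\varepsilon$ can be arbitrarily small, (c) follows.

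**(c) implies (b).** Choose $\varepsilon_1\le1/30$ with
$$21\varepsilon_1+23\sqrt{\varepsilon_1}\,e^{\eta T}\le\varepsilon .$$
Theorem 1(ii), at accuracy $\varepsilon_1/3$, bounds $\mathrm{Comm}_{\varepsilon_1}(\mathcal L_c;P)$ independently of $p$. Apply Theorem 3 with accuracy $\varepsilon_1$ and $\delta=1/3$.

Let $e_t=\|\theta_t-\theta_t^{\rm GD}\|$. While $\theta_t\in\mathbb B^p$,
$$e_{t+1}\le(1+\eta)e_t+23\eta\sqrt{\varepsilon_1}.$$
By induction, $e_t\le23\sqrt{\varepsilon_1}\,((1+\eta)^t-1)\le\varepsilon$. Since $\theta_t^{\rm GD}\in(1-\varepsilon)\mathbb B^p$, this also keeps $\theta_t$ in $\mathbb B^p$. Client $c$ outputs $\mathcal L_c(y_{c,T})$, whose error is at most $21\varepsilon_1+e_T\le\varepsilon$.

For fixed parameters, each implication changes the bound by a polynomial and the dimension by a constant factor. This proves the polylogarithmic and $p^{o(1)}$ versions as well. ∎
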